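# GAUSSIAN APPROXIMATION OF SELF-NORMALIZED SUMS OVER UNIONS OF EXPONENTIALLY MANY RECTANGLES

Claude

*Autonomous unpublished manuscript*

**Abstract.** High dimensional Gaussian approximation is usually stated for one rectangle. An event that records which coordinates were selected, and their values, requires exponentially many rectangles. We determine how many can be allowed, up to logarithmic factors in the exponent. Consider $n$ i.i.d. centered vectors in $\mathbb R^p$ with an arbitrary correlation matrix $R$ and bounded standardized marginal third moments. Let $\tilde T_n$ be the vector of self-normalized sums after trimming about $2\log(3pn)$ entries from each coordinate, and let $Z\sim\mathcal N(0,R)$. For every union $A$ of $N$ rectangles, we prove
$$\mathbb P(\tilde T_n\in A)\le \mathbb P(Z\in A^\delta)+O\big((pn)^{-1}\big)$$
and the same inequality with $\tilde T_n$ and $Z$ interchanged. Here $A^\delta$ is the $\delta$-neighborhood in the maximum norm, and $\delta\to0$ if $\log(Npn)\log^4(pn)\log^3n=o(n)$. The conclusion can fail when $\log N$ is of order $n$. Consequently, any $m$ coordinates chosen by the data can be coupled with the same coordinates of $Z$ if $m\log^5(pn)\log^3n=o(n)$. Without trimming, all exceedances of a level can be coupled when their expected number is smaller than $n^{1/2}$ by a suitable power of $\log(pn)$. The exponent $1/2$ is sharp even for $R=I_p$. Other moment orders and a bootstrap version are also treated.

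*Key words and phrases.* Gaussian approximation, coupling, selection, self-normalized sums, restricted isometry.

## 1. Introduction

Suppose that $X_1,\dots,X_n$ are i.i.d. centered random vectors in $\mathbb R^p$ whose coordinates have positive finite variances. Write $R$ for their correlation matrix and take $Z\sim\mathcal N(0,R)$. The vector $T_n$ of self-normalized sums has coordinates
$$T_{n,j}=\frac{\sum_{i=1}^nX_{ij}}{(\sum_{i=1}^nX_{ij}^2)^{1/2}},\qquad 1\le j\le p. \tag{1.1}$$
Each coordinate is an increasing function of the corresponding Student $t$-statistic.

Chernozhukov, Chetverikov and Kato [4, 5] showed that standardized sums of light-tailed vectors are approximately Gaussian on rectangles, even when $\log p$ is a power of $n$. For bounded summands and arbitrary $R$, the optimal error is now known to be of order $n^{-1/2}\log^{3/2}(ep)$; see [6], and also [10].

For $T_n$, Qiu, Chen and Shao [12] obtained a Cramér type theorem for $\max_jT_{n,j}$ under marginal moments of order $2+\tau$ and weak correlations. Its extension to every $R$, conjectured there, was disproved by W. B. Wu; see the accounts in [16, 18]. The extension does hold under a correlation gap [3]. Su and Zhao [16] proved that approximation on rectangles holds uniformly in $R$ if and only if $p=o(n^{\tau/2})$. For trimmed means, exponentially growing dimension is again possible [13].

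These theorems justify a test of whether there is any signal. A large-scale analysis, however, usually reports a long list of coordinates together with their statistics. Whether this whole output behaves as in a Gaussian model is a different question. After rounding, a list of length $m$ has $\exp\{O(m\log(pn))\}$ possible values, each of which specifies a rectangle. An event about the list is an arbitrary union of these rectangles.

Several existing results address parts of this question.

- The proof in [12] uses a moderate deviation theorem for the minimum of a fixed number of self-normalized sums, with a constant that deteriorates rapidly in that number.
- Hall and Wang [8] gave strong approximations for high-level exceedances of $t$-statistics under short-range dependence.
- For $m$ bounded coordinates *fixed in advance*, the couplings of Zhai [19] and Eldan, Mikulincer and Zhai [7] have small root mean square coordinate error for $m$ nearly as large as $n$.
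- The distance to a union of $N$ rectangles is a min–max statistic. Smooth approximations of such statistics were used by Belloni, Bugni and Chernozhukov [1] and Peccati and Turchi [11].

The usual entrywise bound on the Hessian of a smoothed min–max is of order $\log N$. Paired with a covariance error of order $n^{-1/2}$, this bound cannot reach beyond $\log N=n^{1/2}$.

In this paper we show that the true limit is $\log N=n$, up to powers of $\log(pn)$. The approximation allows a vanishing enlargement of the set in the maximum norm. It holds for sums of bounded vectors and, under marginal moments of order $2+\tau$, for lightly trimmed self-normalized sums. We assume nothing about $R$ and no smoothness of the distribution. It follows that the number of coordinates that can be coupled with a Gaussian vector remains nearly $n$ when the coordinates are *chosen by the data*, by any rule. For exceedances of the untrimmed sums (1.1), the critical number is $n^{\min(\tau/2,1)}$, again up to logarithmic factors.

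Section 2 states these results, and Section 3 applies them to tests based on many selected coordinates. Section 4 derives them from a theorem for bounded summands. That theorem is proved in Section 5 from three propositions, which are established in Section 6.

## 2. Main results

Throughout, $n\ge3$, $0/0=0$, and $\Phi$ is the standard normal distribution function. We fix a number
$$\ell\ge\log(3pn).$$
The default choice is equality. Larger values give smaller exceptional probabilities.

A rectangle is a product of $p$ nonempty closed intervals, which may be unbounded or single points. Let $\mathcal A_N$ be the class of unions of at most $N$ rectangles. Let $A^\delta$ be the closed $\delta$-neighborhood of $A$ for $\|\cdot\|_\infty$. For random vectors $V$ and $V'$, put
$$\rho_N(V,V';\delta)=\sup_{A\in\mathcal A_N}\max\big\{\mathbb P(V\in A)-\mathbb P(V'\in A^\delta),\ \mathbb P(V'\in A)-\mathbb P(V\in A^\delta)\big\}.$$
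A star on $\mathbb P$ or $\rho_N$ indicates that the conditional law of the bootstrap vector, given the data, is used.

Our only moment assumption is that, for some $\tau>0$ and $\gamma<\infty$,
$$\max_{1\le j\le p}\frac{\mathbb E|X_{1j}|^{2+\tau}}{(\mathbb EX_{1j}^2)^{1+\tau/2}}\le\gamma. \tag{2.1}$$
Unless stated otherwise, $C$ denotes a constant depending only on $\tau$ and $\gamma$.

In each column $(X_{ij})_{i\le n}$, replace the $k=\lceil2\ell\rceil$ entries of largest absolute value by zero, breaking ties by the index $i$. Call the result $(\tilde X_{ij})_{i\le n}$. With independent standard normal multipliers $G_i$, define
$$\tilde T_{n,j}=\frac{\sum_i\tilde X_{ij}}{(\sum_i\tilde X_{ij}^2)^{1/2}},\qquad Z_j^*=\frac{\sum_iG_i\tilde X_{ij}}{(\sum_i\tilde X_{ij}^2)^{1/2}}.$$
Neither vector requires knowledge of the variances, $R$, $\tau$ or $\gamma$. Finally, set
$$\delta_n(h)=\ell^{1/2}\Big(\frac{h\log^3n}{n}\Big)^{\tau/(4+4\tau)}.$$

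**Theorem 2.1.** *Assume (2.1), let $R$ be arbitrary and let $N\ge1$. If $\delta=\delta_n(\ell+\log N)\le1$, then*
$$\rho_N(\tilde T_n,Z;C\delta)\le Ce^{-\ell}. \tag{2.2}$$
*Moreover, with probability at least $1-Ce^{-\ell}$,*
$$\rho_N^*(Z^*,Z;C\delta)\le Ce^{-\ell}. \tag{2.3}$$

**Remark 2.1.** The enlargement tends to zero when
$$(\ell+\log N)\,\ell^{2+2/\tau}\log^3n=o(n).$$
Thus the moment order affects only the power of $\ell$ in the admissible range of $\log N$. Some enlargement is necessary, since a one-dimensional sum of signs is supported on $n+1$ points. We do not claim that the exponent in $\delta_n$ or the logarithmic factors are optimal. For $N=1$, sharper bounds are available in the works cited above.

The next theorem turns (2.2) into a coupling. Couplings are constructed on an extension of the probability space, and a maximum over the empty set is zero.

**Theorem 2.2.** *Assume (2.1) and let $R$ be arbitrary. Let $\hat S\subset\{1,\dots,p\}$ be any random set, possibly depending on all the data, with $|\hat S|\le m$ for an integer $m\ge1$. If $\delta=\delta_n(m\ell)\le1/2$, then there is $Z\sim\mathcal N(0,R)$ such that, with probability at least $1-Ce^{-\ell}$,*
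$$\max_{j\in\hat S}|\tilde T_{n,j}-Z_j|\le C\delta\qquad\text{and}\qquad\max_{j\notin\hat S}|Z_j|\le\max_{j\notin\hat S}|\tilde T_{n,j}|+C\delta. \tag{2.4}$$

**Remark 2.2.** The coupling depends on the selection rule. Suppose that $\hat S$ indexes the $m$ largest $|\tilde T_{n,j}|$. Then (2.4) says that $\tilde T_n$ and $Z$ have the same leading coordinates, apart from near ties, with nearly the same values. If $p$ is polynomial in $n$, $\ell=\log(3pn)$ and $m\le n^{1-\varepsilon}$, the error is bounded by a negative power of $n$.

We now turn to the untrimmed sums. For $x\ge0$, let $s_x(y)=\operatorname{sign}(y)(|y|-x)_+$ and
$$D_x(w,z)=\max_{1\le j\le p}|s_x(w_j)-s_x(z_j)|,\qquad m_x=\max\{1,\,2p(1-\Phi(x))\}.$$
The quantity $D_x$ compares the positions, signs and sizes of all exceedances of the level $x$. When it is larger than one, $m_x$ is the expected number of Gaussian exceedances.

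**Theorem 2.3.** *Assume (2.1), let $R$ be arbitrary and take $\ell=\log(3pn)$. For every $x\ge0$ and $0<\delta\le1$, there is $Z\sim\mathcal N(0,R)$ such that*
$$\mathbb P\big(D_x(T_n,Z)>\delta\big)\le C\Big(\frac\ell\delta\Big)^{7+2\tau+4/\tau}\frac{m_x}{n^{\min(\tau/2,1)}}. \tag{2.5}$$

The critical powers of $n$ in these three theorems cannot be increased, even for uncorrelated coordinates.

**Theorem 2.4.** *In each case below there is a sequence of distributions with $R=I_p$ for which the assertion holds as $n\to\infty$.*

(i) *We have $|X_{ij}|=1$ and $p<8n$. For $V=T_n$ and for $V=\tilde T_n$, some $A\in\mathcal A_N$ with $\log N\le12n$ satisfies $\mathbb P(V\in A)=1$ and $\mathbb P(Z\in A^{1/2})\to0$. In particular, $\mathbb P(\|V-Z\|_\infty>1/2)\to1$ under every coupling.*

(ii) *We have $|X_{ij}|=1$ and $n^3\le p<2n^3$. If $x$ is defined by $m_x=20n$, then $\mathbb P(D_x(T_n,Z)>1/x)\to1$ under every coupling.*

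(iii) *Given $0<\tau\le2$ and any sequence $2\le x\le\log n$, Condition (2.1) holds with $\gamma=2$, and $\log p=O(\log^2n)$. Moreover, $m_x\le Cn^{\tau/2}(\log n)^{6+2\tau}$, and $\mathbb P(D_x(T_n,Z)>1/x)\to1$ under every coupling.*

Under third moments, and up to logarithmic factors, ordinary self-normalized sums therefore support about $n^{1/2}$ jointly Gaussian exceedances in the worst case. Removing logarithmically many entries from each column raises this number to about $n$.

## 3. High dimensional tests based on many selected coordinates

Let the observations have mean $\mu$, and consider $H_0:\mu=0$. Take any nonempty family $\mathcal S$ of subsets of $\{1,\dots,p\}$ of size at most $m$, and put
$$F(w)=\max_{S\in\mathcal S}F_S(w_S), \tag{3.1}$$
where each $F_S$ is 1-Lipschitz for the maximum norm. No convexity, monotonicity or symmetry is required. Examples are the root mean square of the $m$ largest $|w_j|$, a scan of averages over arbitrary groups, and the max–min statistic $\max_{S\in\mathcal S}\min_{j\in S}w_j$.

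For $0<\alpha<1$, define the bootstrap critical value
$$c^*_\alpha=\inf\{t:\mathbb P^*(F(Z^*)>t)\le\alpha\}.$$

**Proposition 3.1.** *Assume $H_0$ and (2.1), and let $R$ be arbitrary. If $\delta=\delta_n(m\ell)\le1/2$, then*
$$\mathbb P\big(F(\tilde T_n)\ge c^*_\alpha+C\delta\big)\le\alpha+Ce^{-\ell},\qquad \mathbb P\big(F(\tilde T_n)\ge c^*_\alpha-C\delta\big)\ge\alpha-Ce^{-\ell}.$$

With third moments, the bootstrap critical value is thus correct up to a vanishing margin whenever $m\ell^5\log^3n=o(n)$. Exact size without a margin would also require anti-concentration of $F(Z)$ on the scale $\delta$, which need not hold in the generality of (3.1).

## 4. Proof of main results

The positive results rest on the following theorem. Write $W=n^{-1/2}\sum_iX_i$ and $W^*=n^{-1/2}\sum_iG_iX_i$.

**Theorem 4.1.** *Let $X_1,\dots,X_n$ be i.i.d. and centered, with $\|X_i\|_\infty\le B$ for some $B\ge1$. Suppose that their covariance matrix $\Sigma$ has diagonal entries at most one, and let $Z\sim\mathcal N(0,\Sigma)$. If*
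$$\sigma:=\Big(\frac{B^2(\ell+\log N)\,\ell^2\log^3n}{n}\Big)^{1/4}\le1,$$
*then $\rho_N(W,Z;C\sigma)\le Ce^{-\ell}$. With probability at least $1-e^{-3\ell}$, also $\rho_N^*(W^*,Z;C\sigma)\le Ce^{-\ell}$. The constant $C$ is absolute.*

Since $\mathcal A_N$ is closed under enlargement,
$$\begin{aligned}\rho_N(V,V'';\delta+\delta')&\le\rho_N(V,V';\delta)+\rho_N(V',V'';\delta'),\\ \rho_N(V,V';\delta)&\le\mathbb P(\|V-V'\|_\infty>\delta).\end{aligned} \tag{4.1}$$
We also use Bernstein's inequality. If $S$ is a sum of independent centered variables bounded by $b$ in absolute value, and $\operatorname{Var}S\le s^2$, then
$$\mathbb P(|S|\ge y)\le2\exp\Big(-\frac{y^2}{2s^2+2by/3}\Big),\qquad y\ge0. \tag{4.2}$$
In particular, $|S|\le C(s\sqrt\ell+b\ell)$ outside an event of probability $2e^{-2\ell}$.

By scale invariance, we assume $\mathbb EX_{1j}^2=1$ whenever (2.1) is used. For $\theta>0$, define
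$$\bar X_{ij}=X_{ij}\mathbb 1(|X_{ij}|\le\theta\sqrt n),\qquad U_j=n^{-1/2}\sum_i(\bar X_{ij}-\mathbb E\bar X_{ij}),\qquad\lambda=\gamma\theta^{-2-\tau}n^{-\tau/2}.$$
Let $\bar T_j$ be the self-normalized sum of $(\bar X_{ij})_{i\le n}$. Put $I_j=\{i:|X_{ij}|>\theta\sqrt n\}$ and $\tilde V_j^2=n^{-1}\sum_i\tilde X_{ij}^2$. Condition (2.1) gives
$$n\mathbb P(|X_{1j}|>\theta\sqrt n)\le\lambda,\qquad\sqrt n|\mathbb E\bar X_{1j}|\le\lambda\theta,\qquad0\le1-\mathbb E\bar X_{1j}^2\le\lambda\theta^2. \tag{4.3}$$

**Lemma 4.1.** *There are absolute constants $c,C>0$ with the following property. If $\theta\sqrt\ell\le c$ and $\lambda\le\ell/4$, then on an event $\mathcal E$ of probability at least $1-Ce^{-\ell}$, for all $j$,*
$$|\tilde T_{n,j}-U_j|+|\bar T_j-U_j|\le C\theta\ell,$$
$$|\tilde V_j-1|+\Big(\frac1n\sum_i(\tilde X_{ij}-\bar X_{ij})^2\Big)^{1/2}\le C\theta\sqrt\ell.$$

*Proof.* We have $\mathbb P(|I_j|\ge k)\le(e\lambda/k)^k\le e^{-2\ell}$. The variables $\bar X_{ij}^2/n$ lie in $[0,\theta^2]$, and their variances sum to at most $\theta^2$. By (4.2), (4.3) and a union bound, with probability at least $1-Ce^{-\ell}$ we have, for all $j$,
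$$|I_j|\le k,\qquad|U_j|\le C\sqrt\ell,\qquad\Big|\frac1n\sum_i\bar X_{ij}^2-1\Big|\le C\theta\sqrt\ell.$$
On this event, the trimmed column is obtained from $(\bar X_{ij})_i$ by setting at most $k$ entries to zero. This changes $n^{-1/2}\sum_i\bar X_{ij}$ by at most $k\theta$ and the mean square by at most $k\theta^2$. After division by $\sqrt n$, both numerators are therefore $U_j+O(\theta\ell)$ and both denominators are $1+O(\theta\sqrt\ell)$. The conclusions follow when $c$ is small. $\square$

### 4.1. Proof of Theorem 2.1

We may assume that $\ell$ exceeds a constant depending on $\tau$ and $\gamma$, since otherwise $Ce^{-\ell}\ge1$. Choose $\theta$ so that $\lambda=\ell/4$, and put
$$B=\Big(\frac{n}{(\ell+\log N)\log^3n}\Big)^{1/(2+2\tau)}\ge1.$$
Then
$$\theta\sqrt n=\Big(\frac{4\gamma n}{\ell}\Big)^{1/(2+\tau)}\ge B,\qquad\theta\ell\le C\sqrt\ell\Big(\frac\ell n\Big)^{\tau/(4+2\tau)}\le C\delta,\qquad\sqrt\ell B^{-\tau/2}=\delta.$$
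In particular, $\theta\sqrt\ell\le C/\sqrt\ell$, so Lemma 4.1 applies.

Let $X'_{ij}$ be $X_{ij}\mathbb 1(|X_{ij}|\le B/2)$ minus its mean, and let $W'=n^{-1/2}\sum_iX_i'$. The variable $U_j-W_j'$ has variance at most $CB^{-\tau}$, and its summands are bounded by $2\theta$. Lemma 4.1 and (4.2) give
$$\mathbb P(\|\tilde T_n-W'\|_\infty>C\delta)\le Ce^{-\ell}.$$
Let $(Z,Z')$ be centered Gaussian with the covariance of $(X_1,X_1')$. Since $\operatorname{Var}(Z_j-Z_j')\le CB^{-\tau}$, we also have $\mathbb P(\|Z-Z'\|_\infty>C\delta)\le Ce^{-\ell}$. Theorem 4.1 applies to the $X_i'$ with $\sigma=\delta$, and (2.2) follows from (4.1).

For (2.3), note that $\mathbb E(\bar X_{ij}-X'_{ij})^2\le CB^{-\tau}$ and $(\bar X_{ij}-X'_{ij})^2\le4\theta^2n$. By (4.2), with probability at least $1-Ce^{-\ell}$,
$$\max_j\frac1n\sum_i(\bar X_{ij}-X'_{ij})^2\le C(B^{-\tau}+\theta^2\ell)\le C\delta^2/\ell.$$
On the intersection of this event with $\mathcal E$, each variable $Z_j^*-n^{-1/2}\sum_iG_iX'_{ij}$ is conditionally centered normal with standard deviation at most $C\delta/\sqrt\ell$. A union bound, the second part of Theorem 4.1 and (4.1) complete the proof. $\square$

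### 4.2. Proof of Theorem 2.2

We use the finite form of Strassen's theorem [15]. Let $L$ and $L'$ take finitely many values, and fix a relation between their ranges. Suppose that, for every set $K$,
$$\mathbb P(L\in K)\le\mathbb P(L'\text{ is related to some element of }K)+\varepsilon.$$
Then there is a coupling under which $L$ and $L'$ are related with probability at least $1-\varepsilon$.

Let $L$ record the set $\hat S$, the integers $i_j=\lfloor n\tilde T_{n,j}\rfloor$ for $j\in\hat S$, and $i_0=\lceil n\max_{j\notin\hat S}|\tilde T_{n,j}|\rceil$. Since $|\tilde T_{n,j}|\le\sqrt n$, the number of possible values of $L$ is at most
$$\{1+p(2n^2+1)\}^m(n^2+1)\le e^{4m\ell}=:N.$$
The vector $\tilde T_n$ belongs to the rectangle
$$A_L=\{w:\ i_j\le nw_j\le i_j+1\text{ for }j\in\hat S,\quad n|w_j|\le i_0\text{ for }j\notin\hat S\}.$$
We have $\delta_n(\ell+\log N)\le5^{1/4}\delta\le1$. For every set $K$ of values of $L$, Theorem 2.1 yields
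$$\mathbb P(L\in K)\le\mathbb P\Big(\tilde T_n\in\bigcup_{a\in K}A_a\Big)\le\mathbb P\Big(Z\in\bigcup_{a\in K}A_a^{C\delta}\Big)+Ce^{-\ell}.$$
Apply Strassen's theorem with $L'=\{a:Z\in A_a^{C\delta}\}$ and the relation $L\in L'$. Using additional randomness, generate $L'$ given $L$, and then $Z$ given $L'$. The resulting $Z$ has law $\mathcal N(0,R)$ and lies in $A_L^{C\delta}$ with probability at least $1-Ce^{-\ell}$. Since $1/n\le\delta$, this proves (2.4). $\square$

### 4.3. Proof of Theorem 2.3

The quantity $D_x$ is nonincreasing in $x$, and $m_x=1$ for $x\ge2\sqrt\ell$. We may therefore assume $x\le2\sqrt\ell$. Put
$$\varepsilon=\frac{\delta}{4\sqrt\ell},\qquad\theta=c_1\delta\ell^{-3/2},\qquad M=\big\lfloor c_2n\ell^{-4}(\delta/\sqrt\ell)^{4+4/\tau}\big\rfloor,$$
where $c_1,c_2>0$ are small constants. It suffices to construct a coupling with
$$\mathbb P(D_x(T_n,Z)>\delta)\le C\sqrt\ell\,m_x\Big(\lambda+\frac1{M+1}\Big)+Ce^{-\ell}. \tag{4.4}$$
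This is trivial unless $\lambda\le1/2$ and $M\ge1$, which we now assume. For small $c_1$, Lemma 4.1 applies, its first bound is at most $\varepsilon$, and $\theta\le\varepsilon$.

*Step 1. Exceedances rarely contain a large observation.* Let
$$J=\{j:\max(|T_{n,j}|,|\tilde T_{n,j}|)>x\}.$$
The Cauchy–Schwarz inequality gives $T_{n,j}^2\le\bar T_j^2+|I_j|$. This device is standard for self-normalized sums; compare [9, 18]. Hence, on $\mathcal E$, every $j\in J$ satisfies
$$(|U_j|+\varepsilon)^2+|I_j|>x^2.$$

Fix $I\subset\{1,\dots,n\}$ with $|I|=r$, and let $U_j^I$ be the sum defining $U_j$ with the indices in $I$ omitted. On $\{I_j=I\}$, (4.3) gives $|U_j-U_j^I|\le\lambda\theta\le\varepsilon$. Thus on $\mathcal E\cap\{j\in J,\ I_j=I\}$,
$$|U_j^I|\ge y_r:=\big(\sqrt{(x^2-r)_+}-2\varepsilon\big)_+,\qquad\text{where }y_r^2\ge x^2-r-2.$$
The variable $U_j^I$ is independent of $(X_{ij})_{i\in I}$, and (4.2) shows that
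$$\mathbb P(|U_j^I|\ge y_r)\le2\exp(-y_r^2/2+\theta y_r^3/3)\le Ce^{(r-x^2)/2}.$$
Sum over $I$ and $j$, and use $pe^{-x^2/2}\le C\sqrt\ell\,m_x$. This gives
$$\sum_{j=1}^p\mathbb P(\mathcal E,\ j\in J,\ |I_j|=r)\le C\sqrt\ell\,m_x\frac{(\lambda\sqrt e)^r}{r!}.$$
Summing over $r\ge0$ and over $r\ge1$, respectively, we obtain
$$\mathbb E(|J|\mathbb 1_{\mathcal E})\le C\sqrt\ell\,m_x,\qquad\mathbb P(\mathcal E,\ I_j\ne\varnothing\text{ for some }j\in J)\le C\sqrt\ell\,m_x\lambda.$$
If $I_j=\varnothing$, then $T_{n,j}=\bar T_j$. Consequently, outside an event whose probability is bounded by the right side of (4.4), we have $|J|\le M$ and $D_x(T_n,\tilde T_n)\le\varepsilon$.

*Step 2. Coupling.* Set $\hat S=J$ if $|J|\le M$, and $\hat S=\varnothing$ otherwise. Since $\log n\le\ell$, Theorem 2.2 applies with $m=M$ and error at most $\delta/2$ when $c_2$ is small. If $\hat S=J$, then (2.4) implies $D_x(\tilde T_n,Z)\le\delta/2$. Together with Step 1, this proves (4.4). $\square$

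### 4.4. Proof of Theorem 2.4

For (i) and (ii), let $p$ be a power of two and let $h_1,\dots,h_p$ be the rows of a Hadamard matrix. Take $X_1$ uniform on $\{\pm h_1,\dots,\pm h_p\}$. Then $|X_{1j}|=1$ and $R=I_p$.

(i) Choose $4n\le p<8n$. Trimming removes the same observations from every column. Hence either choice of $V$ is a fixed multiple of $\sum_rz_rh_r$, where $z\in\mathbb Z^p$ and $\|z\|_1\le n$. Its support $A$ has at most $\binom{2p+n}{n}\le2^{17n}\le e^{12n}$ points.

The variables $\zeta_r=h_r^TZ/\sqrt p$ are independent standard normals. For each $w\in A$,
$$\|Z-w\|_\infty^2\ge\frac1p\sum_{r:z_r=0}\zeta_r^2\ge\frac1p\sum_{r=1}^p\min(\zeta_r^2,1)-\frac14.$$
Since $\mathbb E\min(\zeta_1^2,1)=1-\sqrt{2/(\pi e)}>1/2$, the law of large numbers proves (i).

(ii) Choose $n^3\le p<2n^3$. If $D_x(T_n,Z)\le1/x$, then
$$\{j:|Z_j|>x+2/x\}\subset\{j:|T_{n,j}|>x+1/x\}\subset\{j:|Z_j|>x\}.$$
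The first and last sets have binomial sizes, with means $(20e^{-2}+o(1))n$ and $20n$. With probability tending to one, these sizes are at least $2n$ and at most $40n$, respectively. The middle set belongs to a deterministic family of at most $(2p)^n$ sets. Given its size, the first set is uniformly distributed. A union bound over the members of the family of size at most $40n$ yields
$$\mathbb P(D_x(T_n,Z)\le1/x)\le(2p)^n(40n/p)^{2n}+o(1)\to0.$$

(iii) Put $a=\sqrt n\log^2n$, $\pi_n=a^{-2-\tau}$ and
$$K=\Big\lceil\frac{\log n}{n\pi_n}\Big\rceil,\qquad s=\Big\lceil\frac{\log n}{1-\Phi(x+1/x)}\Big\rceil,\qquad p=Ks.$$
Divide the coordinates into $K$ blocks of size $s$. For $j$ in block $b$, let $X_{ij}=\xi_{ib}\epsilon_{ij}$. Here the $\epsilon_{ij}$ are fair signs, $\xi_{ib}$ equals $a$ with probability $\pi_n$ and $1$ otherwise, and all these variables are independent. Then $R=I_p$ and (2.1) holds with $\gamma=2$. Also $\log p=O(\log^2n)$ and
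$$m_x\le CK\log n\le Cn^{\tau/2}(\log n)^{6+2\tau}.$$

Since $n\pi_n\to0$ and $Kn\pi_n\to\infty$, with probability tending to one some block has $\xi_{ib}=a$ for exactly one $i$. By Hoeffding's inequality, all the sums $\sum_{i:\xi_{ib}=1}\epsilon_{ij}$ are at most $a$ in absolute value, except with probability at most $2p\exp(-\log^4n/2)\to0$. Throughout such a block, $|T_{n,j}|\le2\le x$.

On the other hand, every block contains an index with $|Z_j|>x+1/x$, except with probability at most $Kn^{-2}\to0$. This proves (iii). $\square$

### 4.5. Proof of Proposition 3.1

Consider the rectangles $\{w:i_j\le nw_j\le i_j+1,\ j\in S\}$, where $S\in\mathcal S$ and the integers $i_j$ satisfy $|i_j|\le n^2$. There are at most $e^{4m\ell}$ of them. Let $A_t$ be the union of those on which the corresponding $F_S$ takes a value at least $t$. Then
$$\{F\ge t\}\cap[-n,n]^p\subset A_t,\qquad A_t^u\subset\{F\ge t-u-1/n\}.$$
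The vector $\tilde T_n$ always lies in $[-n,n]^p$. Since $\ell\le n$, the vector $Z^*$ leaves this cube with conditional probability at most $Ce^{-\ell}$.

Write $\Psi(t)=\mathbb P(F(\tilde T_n)\ge t)$. By Theorem 2.1 and (4.1), there are $u=C\delta$ and $\varepsilon=Ce^{-\ell}$ such that, with probability at least $1-\varepsilon$,
$$\Psi(t+u)-\varepsilon\le\mathbb P^*(F(Z^*)\ge t)\le\Psi(t-u)+\varepsilon\qquad\text{for all }t.$$
On this event, $\Psi(c^*_\alpha+2u)\le\alpha+\varepsilon$ and $\Psi(c^*_\alpha-u)\ge\alpha-\varepsilon$. The first assertion follows because $\mathbb P\{\Psi(F(\tilde T_n))\le v\}\le v$ for every $v\ge0$.

On the same event, if $F(\tilde T_n)<c^*_\alpha-u$, then the distribution function of $F(\tilde T_n)$, evaluated at $F(\tilde T_n)$, is at most $1-\alpha+\varepsilon$. This has probability at most $1-\alpha+\varepsilon$, which proves the second assertion. $\square$

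## 5. Proof of Theorem 4.1

From now on the assumptions of Theorem 4.1 are in force and all constants are absolute. Write $\langle M,M'\rangle=\operatorname{tr}(M^TM')$, and put
$$H=\ell+\log N,\qquad\eta=B\Big(\frac{\ell\log^3n}{n}\Big)^{1/2},\qquad\text{so that}\quad\eta\sqrt{\ell H}=\sigma^2. \tag{5.1}$$

When $H$ exceeds $\sqrt n$, a single summand can be larger than the scale on which our test functions are smooth. We therefore avoid Taylor expansion and use a path from $Z$ to $W$ along which only second derivatives appear.

Let $\mathbb B_1,\dots,\mathbb B_n$ be standard Brownian motions, with these processes, the data and $Z$ mutually independent. Let $\nu_i$ be the first time that $|\mathbb B_i|=1$, and put $q(t)=\mathbb P(\nu_1>t)$. The classical identities $\mathbb E\nu_1=1$ and $\mathbb Ee^{\nu_1/2}=1/\cos1$ give $\int_0^\infty q=1$ and $q(t)\le2e^{-t/2}$. Define
$$v(t)=\frac{\sigma^2}{\ell}+\int_t^\infty q(s)\,ds,\qquad Y_t=\frac1{\sqrt n}\sum_{i=1}^n|\mathbb B_i(t\wedge\nu_i)|X_i+\sqrt{v(t)}\,Z,$$
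$$\Gamma_t=\frac1n\sum_{i=1}^n\mathbb 1(\nu_i>t)X_iX_i^T.$$
At a fixed time, each summand of $Y_t$ has the law of a stopped Walsh-type Brownian motion [17]. The construction is thus related to the martingale embeddings of [7].

**Proposition 5.1.** *Let $g(t,w)$ be continuously differentiable in $t$ and twice continuously differentiable in $w$, with $g$ and these derivatives bounded. Then*
$$\mathbb Eg(t,Y_t)-\mathbb Eg(0,Y_0)=\int_0^t\mathbb E\Big[\partial_sg(s,Y_s)+\frac12\big\langle\nabla^2g(s,Y_s),\Gamma_s-q(s)\Sigma\big\rangle\Big]ds. \tag{5.2}$$

For positive semidefinite matrices, set $\|b\|_\Gamma=(b^T\Gamma b)^{1/2}$ and
$$d(\Gamma,\Gamma')=\sup_{\|b\|_1\le1}\big|\,\|b\|_\Gamma-\|b\|_{\Gamma'}\big|.$$
The next proposition is a form of the restricted isometry estimate of Rudelson and Vershynin [14]. We include a proof, by their method, for the exact form needed here.

**Proposition 5.2.** *Let $V_1,\dots,V_n$ be i.i.d. in $[-B,B]^p$, and let $\hat\Gamma=n^{-1}\sum_iV_iV_i^T$. There is an absolute constant $C_1$ such that $\mathbb P\{d(\hat\Gamma,\mathbb E\hat\Gamma)>C_1\eta\}\le e^{-3\ell}$.*

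The main step is to show that an error of this kind can be absorbed by slowly enlarging the set.

**Proposition 5.3.** *For each nonempty $A\in\mathcal A_N$ there are functions $g_c:\mathbb R^p\to(0,1)$, $c\ge0$, smooth in $(c,w)$ with bounded derivatives and with $\partial_cg_c\ge0$, that have the following properties.*

(a) *We have $g_c\le e^{-\ell}$ outside $A^{c+\sigma}$. If $c\ge3\sigma$, then $g_c\ge1-e^{-\ell}$ on $A$.*

(b) *Let $U$ be a random vector and $\Gamma$ a random positive semidefinite matrix with entries bounded by $B^2$, with $(U,\Gamma)$ independent of $Z$. Suppose that $0\le q\le1$, $v\ge\sigma^2/\ell$ and $\mathbb P\{d(\Gamma,q\Sigma)>C_1\eta\}\le e^{-3\ell}$. Then $Y=U+\sqrt vZ$ satisfies*
$$\mathbb E\big|\langle\nabla^2g_c(Y),\Gamma-q\Sigma\rangle\big|\le C_2\sigma(\sqrt q+\ell^{-1})\,\mathbb E\,\partial_cg_c(Y)+Ce^{-2\ell}. \tag{5.3}$$

We now prove Theorem 4.1. Fix a nonempty $A\in\mathcal A_N$ and put $t_0=4\ell$. Proposition 5.2, applied to $V_i=\mathbb 1(\nu_i>t)X_i$, shows that (5.3) holds for $Y_t$, $\Gamma_t$ and $q(t)$ at every time $t$. Define
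$$c(t)=3\sigma+C_2\sigma\int_0^t\big(\sqrt{q(s)}+\ell^{-1}\big)ds,$$
and note that $c(t_0)\le C\sigma$.

Apply (5.2) to $g_{c(t)}$. The time derivative contributes $c'(t)\mathbb E\,\partial_cg_c(Y_t)$, which absorbs the first term in (5.3). Therefore
$$\mathbb Eg_{c(0)}(Y_0)\le\mathbb Eg_{c(t_0)}(Y_{t_0})+Ct_0e^{-2\ell}.$$
By property (a),
$$\mathbb P(Y_0\in A)\le\mathbb P(Y_{t_0}\in A^{C\sigma})+Ce^{-\ell}.$$
Replacing $c(t)$ by $3\sigma+c(t_0)-c(t)$ gives the same inequality with $Y_0$ and $Y_{t_0}$ interchanged. Thus $\rho_N(Y_0,Y_{t_0};C\sigma)\le Ce^{-\ell}$.

It remains to identify the endpoints. We have $Y_0=(1+\sigma^2/\ell)^{1/2}Z$. Except with probability $nq(t_0)\le e^{-\ell}$, all the Brownian motions have stopped by time $t_0$, and then $Y_{t_0}=W+\sqrt{v(t_0)}Z$. Since $\sigma^2/\ell\ge n^{-1/2}$, we have $v(t_0)\le2\sigma^2/\ell$. Finally, $\mathbb P(\|Z\|_\infty>2\sqrt\ell)\le e^{-\ell}$. The first assertion now follows from (4.1).

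For the bootstrap, let $\hat\Sigma=n^{-1}\sum_iX_iX_i^T$ and condition on data for which $d(\hat\Sigma,\Sigma)\le C_1\eta$. This event has probability at least $1-e^{-3\ell}$. Use the path
$$Y_t=\sqrt t\,W^*+(\sigma^2/\ell+1-t)^{1/2}Z,\qquad0\le t\le1.$$
Gaussian integration by parts gives (5.2) with $\Gamma_t=\hat\Sigma$ and $q(t)=1$. The preceding argument, with $t_0=1$, proves the second assertion. $\square$

## 6. Proof of propositions

### 6.1. Proof of Proposition 5.1

For $r\in\mathbb R^n$, set
$$\psi(t,r)=\mathbb Eg\Big(t,\ n^{-1/2}\sum_ir_iX_i+\sqrt{v(t)}Z\Big).$$
Because $X_i$ is centered and independent of the other variables, $\partial_{r_i}\psi(t,r)=0$ whenever $r_i=0$.

By Tanaka's formula, $r_i(t)=|\mathbb B_i(t\wedge\nu_i)|$ is the sum of a martingale and an increasing process that grows only when $r_i(t)=0$. The martingales are orthogonal and have quadratic variations $t\wedge\nu_i$. The terms involving the increasing processes therefore vanish in Itô's formula for $\psi(t,r(t))$. Taking expectations gives
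$$\mathbb E\psi(t,r(t))-\psi(0,0)=\int_0^t\mathbb E\Big[\partial_s\psi+\frac12\sum_i\mathbb 1(\nu_i>s)\,\partial_{r_i}^2\psi\Big](s,r(s))\,ds.$$
Here $\partial_{r_i}^2\psi=n^{-1}\mathbb E[X_i^T\nabla^2g\,X_i]$. Since $v'=-q$, Gaussian integration by parts gives $\partial_s\psi=\mathbb E[\partial_sg-\tfrac12q(s)\langle\nabla^2g,\Sigma\rangle]$. Substitution proves (5.2). $\square$

### 6.2. Proof of Proposition 5.2

By scaling, take $B=1$. All vectors $b$ below satisfy $\|b\|_1\le1$. Let $\Gamma=\mathbb E\hat\Gamma$, and let $\hat\Gamma'$ be formed from an independent copy $(V_i')$ of the sample.

*Step 1. Symmetrization.* For fixed $b$ with $\|b\|_\Gamma>0$,
$$\mathbb E\big(\|b\|_{\hat\Gamma'}-\|b\|_\Gamma\big)^2\le\frac{\operatorname{Var}\big((b^TV_1)^2\big)}{n\|b\|_\Gamma^2}\le\frac1n.$$
The left side vanishes if $\|b\|_\Gamma=0$. Conditioning on the first sample and using Chebyshev's inequality, we obtain
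$$\mathbb P\{d(\hat\Gamma,\Gamma)>2s\}\le2\,\mathbb P\{d(\hat\Gamma,\hat\Gamma')>s\},\qquad s\ge2/\sqrt n. \tag{6.1}$$

Put $\xi_i(b)=(b^TV_i)^2-(b^TV_i')^2$ and $\omega(b)=\|b\|_{\hat\Gamma+\hat\Gamma'}\le\sqrt2$. Then
$$\big|\,\|b\|_{\hat\Gamma}-\|b\|_{\hat\Gamma'}\big|\le\min\Big\{\omega(b),\ \frac{|\sum_i\xi_i(b)|}{n\,\omega(b)}\Big\}.$$
Interchanging $V_i$ and $V_i'$ changes the sign of $\xi_i$ and preserves $\omega$. With independent fair signs $\epsilon_i$ and $\Xi(b)=n^{-1/2}\sum_i\epsilon_i\xi_i(b)$, it follows that
$$\mathbb P\{d(\hat\Gamma,\hat\Gamma')>s\}\le\mathbb P\big\{\omega(b)>s\text{ and }|\Xi(b)|>s\sqrt n\,\omega(b)\text{ for some }b\big\}. \tag{6.2}$$

*Step 2. Covering.* Condition on both samples. Define $|b|_*=\max_i\max(|b^TV_i|,|b^TV_i'|)$ and $K_r=\{b:\|b\|_1\le1,\ \omega(b)\le r\}$. Factoring the differences of squares gives
$$\Big(\frac1n\sum_i\{\xi_i(b)-\xi_i(b')\}^2\Big)^{1/2}\le3r|b-b'|_*,\qquad b,b'\in K_r. \tag{6.3}$$

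We cover $K_r$ by Maurey's empirical method; see [2]. Each $b$ is the mean of a random vector with values in $\{0,\pm e_1,\dots,\pm e_p\}$. By Hoeffding's inequality, an average of $\lceil2u^{-2}\log(8n)\rceil$ independent copies is within $|\cdot|_*$-distance $u$ of $b$ with positive probability. Counting the possible averages shows that, for each integer $j\ge0$, $K_r$ contains a $2^{-j}$-net with at most $\exp(C4^j\ell\log n)$ points. For $j=0$ we use $\{0\}$.

*Step 3. Chaining.* Join each $b\in K_r$ to $0$ through these nets, up to level $j_0=\lceil\log_2\sqrt n\rceil$. At level $j$ there are at most $\exp(C4^j\ell\log n)$ links, each of length at most $3\cdot2^{-j}$. By (6.3) and Hoeffding's inequality, all increments of $\Xi$ along these links are at most $Cr\sqrt{\ell\log n}$, except with probability $e^{-6\ell}$.

The remainder after level $j_0$ is at most $3r$, by (6.3) and the Cauchy–Schwarz inequality. Hence, except with probability $j_0e^{-6\ell}$,
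$$\sup_{b\in K_r}|\Xi(b)|\le Cr\sqrt{\ell\log^3n}=Cr\sqrt n\,\eta.$$
Apply this to the at most $j_0+2$ powers of two $r$ in $[n^{-1/2},2]$. Outside an event of probability at most $e^{-4\ell}$, we get $|\Xi(b)|\le2C\sqrt n\,\eta\,\omega(b)$ whenever $\omega(b)>n^{-1/2}$. Taking $s$ to be a large multiple of $\eta$ in (6.1) and (6.2) completes the proof. $\square$

### 6.3. Proof of Proposition 5.3

*Step 1. The test functions.* Write $A=A_1\cup\dots\cup A_{N'}$ with $N'\le N$. The maximum-norm distance from $w$ to the rectangle $A_r$ is the maximum of at most $2p+1$ affine functions $L_{rs}(w)$. Their gradients $u_{rs}$ belong to $\{0,\pm e_1,\dots,\pm e_p\}$. Put $\alpha=\ell/\sigma$ and $\beta=H/\sigma\ge\alpha$, and define
$$f_r=\frac1\alpha\log\sum_se^{\alpha L_{rs}},\qquad f=-\frac1\beta\log\Big(\frac1{N'}\sum_re^{-\beta f_r}\Big),\qquad g_c=\frac1{1+e^{\alpha(f-c)}}.$$
Then $\operatorname{dist}_\infty(\cdot,A)\le f\le\operatorname{dist}_\infty(\cdot,A)+2\sigma$, which proves (a). All derivatives of $g_c$ are bounded, and
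$$\kappa:=\partial_cg_c=\alpha g_c(1-g_c)\in[0,\alpha].$$

Let $\pi_{s|r}\propto e^{\alpha L_{rs}}$ and $\pi_r\propto e^{-\beta f_r}$ be probability weights. Set $a_r=\nabla f_r=\sum_s\pi_{s|r}u_{rs}$ and $a=\nabla f=\sum_r\pi_ra_r$. These vectors have $\ell_1$ norm at most one. Writing $b^{\otimes2}=bb^T$, differentiation gives
$$\nabla g_c=-\kappa a,\qquad\nabla^2g_c=\kappa\big\{Q-P+\alpha(1-2g_c)a^{\otimes2}\big\}, \tag{6.4}$$
where
$$P=\alpha\sum_{r,s}\pi_r\pi_{s|r}(u_{rs}-a_r)^{\otimes2},\qquad Q=\beta\sum_r\pi_r(a_r-a)^{\otimes2}.$$
The large parameter $\beta$ multiplies only $Q$, and $Q$ is positive semidefinite.

*Step 2. The weighted trace of $Q$.* A direct bound gives only $\langle Q,\Sigma\rangle\le4\beta$. We show that, on average,
$$\mathbb E[\kappa\langle Q,\Sigma\rangle]\le9\alpha\,\mathbb E\kappa+\alpha^2e^{-3\ell}, \tag{6.5}$$
where all functions are evaluated at $Y$. The coefficients in this bound do not involve $\beta$. The argument resembles the control of Gibbs fluctuations by Gaussian integration by parts in spin glass theory.

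Since $\|b\|_\Sigma\le\|b\|_1$, we have $\langle P,\Sigma\rangle\le4\alpha$ and $\|a\|_\Sigma\le1$. Thus (6.4) implies
$$\kappa\langle Q,\Sigma\rangle\le\langle\nabla^2g_c,\Sigma\rangle+5\alpha\kappa.$$
Integration by parts in $Z$ gives
$$\mathbb E\langle\nabla^2g_c(Y),\Sigma\rangle=v^{-1/2}\,\mathbb E[Z^T\nabla g_c(Y)]\le\frac{\sqrt\ell}{\sigma}\,\mathbb E[\kappa\|Z\|_\infty]\le4\alpha\,\mathbb E\kappa+\alpha^2e^{-3\ell}.$$
The last step uses $\kappa\le\alpha$ and $\mathbb E(\|Z\|_\infty-4\sqrt\ell)_+\le e^{-3\ell}$. This proves (6.5).

*Step 3. The covariance error.* Let $\Delta=\Gamma-q\Sigma$ and $\mathcal G=\{d(\Gamma,q\Sigma)\le C_1\eta\}$. On $\mathcal G$, simultaneously for all $b$ with $\|b\|_1\le2$,
$$|b^T\Delta b|\le C\big(\eta\sqrt q\,\|b\|_\Sigma+\eta^2\big).$$
Suppose that $M=\sum_iw_ib_i^{\otimes2}$, where $w_i\ge0$, $\sum_iw_i\le\beta$ and $\|b_i\|_1\le2$. The Cauchy–Schwarz inequality then gives, on $\mathcal G$,
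$$|\langle M,\Delta\rangle|\le C\big(\eta\sqrt{q\beta\langle M,\Sigma\rangle}+\eta^2\beta\big).$$
This bound is pointwise, so $M$ may depend on $\Gamma$ and $Y$.

Apply it to $Q$, $P$ and $\alpha a^{\otimes2}$. By (5.1), $\eta\sqrt{\alpha\beta}=\sigma$ and $\eta^2\beta=\sigma^3/\ell\le\sigma/\ell$. Using $\sqrt y\le1+y$, we obtain
$$|\langle\nabla^2g_c,\Delta\rangle|\,\mathbb 1_{\mathcal G}\le C\sigma\kappa\Big\{\sqrt q\Big(1+\frac{\langle Q,\Sigma\rangle}{\alpha}\Big)+\frac1\ell\Big\}.$$
By (6.5), the expectation of the right side is at most
$$C\sigma(\sqrt q+\ell^{-1})\,\mathbb E\kappa+C\ell e^{-3\ell}.$$

Finally, the absolute values of the entries of $\nabla^2g_c$ sum to at most $9\alpha\beta$, and the entries of $\Delta$ are bounded by $2B^2$. Since $B^2H\ell^2\le\sigma^4n$, we have $B^2\alpha\beta\le n\le e^\ell$. The complement of $\mathcal G$ therefore contributes at most $18e^{-2\ell}$. Adding the two contributions proves (5.3). $\square$
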